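# Minimizing nonsmooth functions using only the signs of secants

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quasisecant method of Bagirov and Ganjehlou has Clarke stationary accumulation points, provided that the level set is bounded and that quasisecants approximating the subdifferential are supplied. We give a randomized descent method which needs neither assumption. Its only access to the objective $f:\mathbb R^n\to\mathbb R$ is the answer to the question whether $f(y)<f(z)$. For every locally Lipschitz $f$, with probability one, all accumulation points are Clarke stationary. If $f$ is $K$-Lipschitz with initial gap $\Delta$, the method with constant parameters finds a Goldstein $(h,\delta)$-stationary point with probability $2/3$ after $O(n\Delta K^2h^{-1}\delta^{-3})$ exact comparisons. This order was previously known for methods using function values. The bound is attained with exponentially short secants. A second version uses secants of length about $h\delta/K$, tolerates polynomially small errors, and satisfies the same bound with $n+K^2/\delta^2$ in place of $n$.

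**Keywords:** nonsmooth optimization, nonconvex optimization, subdifferential, comparison oracle, complexity.

**Mathematics Subject Classification:** 65K05, 90C26, 90C56.

## 1 Introduction

We consider the problem

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad x\in\mathbb R^n \tag{1}$$

with a locally Lipschitz objective $f$. In the bounds below, $K$ is a Lipschitz constant, $\Delta=f(x^0)-\inf f$, and $h$ and $\delta$ are the radius and the tolerance of approximate stationarity.

Bagirov and Ganjehlou [2] solve Problem (1) using quasisecants, that is, vectors $v$ with $f(x+hg)-f(x)\le h\langle v,g\rangle$. Their Theorem 2 states that all accumulation points are Clarke stationary under three assumptions: the quasisecants are subgradient-related, they approach $\partial f(x)$ uniformly as the base point tends to $x$ and $h\to0$, and the level set is bounded. Their estimates allow $O(\Delta K^2h^{-1}\delta^{-3}\log(K/\delta))$ quasisecants for one pair $(h,\delta)$. Suitable quasisecants are constructed there only for special classes of functions. The discrete gradient method [3] and gradient sampling [6, 16] also assume more than Lipschitz continuity.

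Randomized methods now cover all Lipschitz functions. They find approximately stationary points in the sense of Goldstein [14] with $O(\Delta K^2h^{-1}\delta^{-3})$ gradients [9, 10, 23]. This is optimal for zero-respecting methods [17], and a parameter-free first-order method is given in [25]. Kornowski and Shamir [19] need $O(n\Delta K^2h^{-1}\delta^{-3})$ function values. Deterministic methods with a first-order oracle require exponentially many calls [11, 18].

Less is known when values can only be compared. Complexity bounds exist for smooth functions [4, 21, 22]. They also exist for nonsmooth functions when the answer is random with a known dependence on $f(y)-f(z)$, so that this difference can be estimated [13]. Mesh adaptive direct search [1] works with plain comparisons, but gives Clarke stationarity along refining subsequences and no complexity bound. Exploration steps can enforce strong asymptotic properties (see [15]), but do not by themselves give a bound polynomial in $n$. We know of no such bound for general Lipschitz functions and plain comparisons.

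In this paper we prove the conclusion of [2, Theorem 2], with probability one, without any of its three assumptions and using comparisons only (Theorem 2). The same algorithm attains the bound of [19] with comparisons in place of values (Theorem 1).

Several ingredients are borrowed. Directions are chosen by online gradient steps [24], as proposed by Cutkosky, Mehta and Orabona [9], and this scheme is applied to a smoothed function, as in [19]. Estimating a normalized gradient from signs is standard [21]. Lemma 2 is a quantitative differentiability estimate in the spirit of Dorronsoro [12], and comparison with a sample quantile is common in evolution strategies [20]. The new ingredient is a randomized test with Cauchy tails which compensates for the unknown lengths of the gradients (Lemma 1). It uses the scale invariance that also underlies log-optimal portfolios [8].

Section 2 constructs the vectors which replace quasisecants. Section 3 uses them to compute a descent step. The method and its convergence are the subject of Section 4. Section 5 treats inexact comparisons and gives a lower bound, and Section 6 contains conclusions.

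We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $B(x,h)$ for the closed ball, $\partial f$ for the Clarke subdifferential [7], and $s_+=\max\{s,0\}$. The symbols $\mathbb P$ and $\mathbb E$ denote probability and expectation. All random draws are independent.

## 2 Signs of secants

A *comparison* returns

$$\chi(y,z)=\begin{cases}1&\text{if } f(y)<f(z),\\ 0&\text{otherwise.}\end{cases}$$

Thus it tells whether the secant from $z$ to $y$ slopes downward. Put

$$W(x,h)=\operatorname{co}\bigcup_{y\in B(x,h)}\partial f(y),\qquad d(x,h)=\min_{v\in W(x,h)}\|v\|,\qquad K(x,h)=\max_{v\in W(x,h)}\|v\|.$$

The set $W(x,h)$ is compact and convex. It takes the place of the convex hull of quasisecants used in [2].

**Definition 1** *A point $x$ is $(h,\delta)$-stationary if $d(x,h)\le\delta$.*

Comparisons can reveal the direction of a gradient but not its length, and an average of such directions can be misleading. For example, a univariate function with slope $-1$ on nine tenths of each unit interval and slope $19$ on the rest grows on average, although most short secants slope downward. We shall therefore weight a descent vector $V$ roughly by $1/\langle V,g\rangle$, where $g$ is the current direction. The weighted vector does not depend on the length of $V$.

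For the rest of this section fix $h>0$ and an integer $m\ge1$. Let $W$ be a compact convex set such that

$$d:=\min_{v\in W}\|v\|>0,\qquad K:=\max_{v\in W}\|v\|\le \frac{md}{100}. \tag{2}$$

Let $S(w)=\max_{v\in W}\langle v,w\rangle$, and let $u=-\bar v/d$, where $\bar v$ is the shortest element of $W$. Then $\|u\|=1$ and $S(u)=-d$. We assume in this section that

$$f(y)-f(z)\le S(y-z)\qquad\text{for all } y,z\in\mathbb R^n. \tag{3}$$

Such a function is $K$-Lipschitz, and its gradients lie in $W$. The general case is reduced to this one in Section 3.

A *probe* is a randomized rule which, given $p\in\mathbb R^n$ and $g\in B(0,1)$, computes a vector $G=G(p,g)$ by comparisons. It may use $h$ and $m$, but not $W$.

**Definition 2** *A probe is admissible if, whenever (2) and (3) hold, there is a continuously differentiable function $F$ such that for all $p\in\mathbb R^n$ and $g\in B(0,1)$*

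$$|F(p)-f(p)|\le \frac{Kh}{2m},\qquad \mathbb E\|G\|^2\le2, \tag{4}$$

$$-\langle\nabla F(p),g\rangle+\frac{md}{5}\langle \mathbb E G,u-g\rangle\ge\frac d8. \tag{5}$$

Inequality (5) replaces the quasisecant inequality. It says that either $g$ is a good descent direction for $F$, or on average $G$ moves $g$ towards $u$.

Let $\psi(s)=\frac1\pi\int_s^\infty(1+t^2)^{-1}dt$ be the tail of the standard Cauchy distribution. Since $t^2\le1+t^2\le(1+t)^2$ for $t\ge0$, we have for all real $s$

$$s\psi(s)\le\frac1\pi,\qquad \psi(s)\ge\frac1{\pi(1+s_+)}. \tag{6}$$

**Lemma 1** *Let $A\in W$ and $A=-aV$ with $a>0$, and let $\|g\|\le1$. Let $X$ be a random variable with mean $s=m\langle V,g\rangle$ and variance at most $1$. Put $\kappa=\mathbb E\psi(X)$ and*

$$D=-\langle A,g\rangle+\frac{md}{5}\kappa\langle V,u-g\rangle .$$

*Then $D\ge-K-d/5$. If $a\le4K$, then $D\ge4d/25$.*

**Proof:** We have $\mathbb E(X-s)_+=\mathbb E(s-X)_+\le1/2$. By (6) and Jensen's inequality,

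$$s\kappa=\mathbb E[X\psi(X)]+\mathbb E[(s-X)\psi(X)]\le\frac1\pi+\frac12\le1,$$

$$\kappa\ge\frac1{\pi(3/2+s_+)}\ge\frac1{5(1+s_+)}.$$

Also $\langle V,u\rangle\ge d/a>0$, because $A\in W$. Together with $s\kappa\le1$, this gives the first claim.

Now let $a\le4K$. By (2), $b:=a/(md)\le1/25$, and

$$\frac Dd\ge bs+\frac\kappa5\Big(\frac1b-s\Big).$$

If $s\ge0$, the right side is at least

$$b(1+s)+\frac1{25\,b(1+s)}-b-\frac15\ \ge\ \frac25-\frac1{25}-\frac15=\frac4{25}.$$

If $s<0$, then $\kappa/5\ge1/25\ge b$. Hence $(b-\kappa/5)s\ge0$, and the right side is at least $\kappa/(5b)\ge1$. △

### 2.1 A probe with short secants

Put $r=h/(4m)$, $\tau_j=2^{-j}r/n$ and $J=(10nm)^{10}$. The *short probe* draws a point $y$ uniformly from $B(p,r)$, an index $j$ uniformly from $\{1,\dots,J\}$, a standard normal number $\xi$, and standard normal vectors $Z_0,\dots,Z_n$. It sets

$$w_0=Z_0+\frac{m|\xi|}{\sqrt{2\pi}}\,g,\qquad w_i=Z_i\quad(1\le i\le n),\qquad \chi_i=\chi\Big(y+\tau_j\frac{w_i}{\|w_i\|},\,y\Big),$$

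and returns

$$G=(1-\chi_0)\,\frac1n\sum_{i=1}^n\chi_iZ_i .$$

It makes $n+1$ comparisons, all between points of $B(p,h/2)$.

Secants of a prescribed length need not be close to gradients. However, at most scales they are close to gradients of an average of $f$. Let $f_j(y)$ be the mean of $f$ over $B(y,\tau_j)$. This function is continuously differentiable, and $\nabla f_j(y)\in W$. For a unit vector $w$ put

$$e_j(y,w)=\frac{f(y+\tau_jw)-f(y)}{\tau_j}-\langle\nabla f_j(y),w\rangle .$$

**Lemma 2** *If $y$ is uniform in $B(p,r)$ and $w$ is a fixed unit vector, then*

$$\sum_{j\ge1}\mathbb E\,e_j(y,w)^2\le3200\,n^4K^2 .$$

**Proof:** We may assume that $f(p)=0$. Multiply $f$ by an $(n/r)$-Lipschitz cutoff with values in $[0,1]$ which equals $1$ on $B(p,r+r/n)$ and vanishes outside $B(p,r+2r/n)$. The product $\varphi$ has Lipschitz constant at most $(n+3)K\le4nK$. Since $(1+2/n)^n\le7.4$,

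$$\int\|\nabla\varphi\|^2\le7.4\cdot16\,n^2K^2\operatorname{vol}B(p,r).$$

Replacing $f$ by $\varphi$ does not change $e_j(\cdot,w)$ on $B(p,r)$. After this replacement, the Fourier transform of $e_j(\cdot,w)$ is $\mu_j\hat\varphi$, where

$$\mu_j(\omega)=\frac{\exp(i\tau_j\langle w,\omega\rangle)-1}{\tau_j}-i\langle w,\omega\rangle\,k(\tau_j\omega)$$

and $k$ is the characteristic function of the uniform distribution on $B(0,1)$.

We have $|1-k(\omega)|\le\|\omega\|$, and the divergence theorem gives $|k(\omega)|\le n/\|\omega\|$. Put $s_j=\tau_j\|\omega\|$. Then for $\omega\neq0$

$$|\mu_j(\omega)|\le\|\omega\|\min\Big\{\frac32s_j,\frac{n+2}{s_j}\Big\}\le3n\|\omega\|\min\{s_j,s_j^{-1}\}.$$

The numbers $s_j$ form a geometric sequence with ratio $1/2$, so $\sum_j\min\{s_j,s_j^{-1}\}^2\le3$. By Plancherel's theorem, $\sum_j\int e_j^2\le27n^2\int\|\nabla\varphi\|^2$. It remains to divide by $\operatorname{vol}B(p,r)$. △

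**Proposition 1** *The short probe is admissible.*

**Proof:** Let $F(p)=\mathbb E f_j(y)$ and $A=\nabla f_j(y)$. Then $F$ is continuously differentiable, $\nabla F(p)=\mathbb EA$, and $|F-f|\le2rK=Kh/(2m)$.

Given $(y,j)$, the vectors $\chi_iZ_i$, $1\le i\le n$, are independent and identically distributed. Their mean has norm at most $1$, and their second moment is at most $n$. Therefore $\mathbb E\|G\|^2\le2$, and (4) holds.

To prove (5), define $G^0$ in the same way as $G$, with $\chi_i$ replaced by the indicator $\chi_i^0$ of the event $\langle A,w_i\rangle<0$. Condition on $(y,j)$. For $i\ge1$, the mean of $\chi_i^0Z_i$ is

$$V=-A/a,\qquad a=\sqrt{2\pi}\,\|A\|\le4K .$$

Put $s=m\langle V,g\rangle$. Then $\sqrt{2\pi}\langle V,w_0\rangle=\zeta+|\xi|s$, where $\zeta$ is standard normal and independent of $\xi$. So $\chi_0^0=0$ exactly when the Cauchy variable $-\zeta/|\xi|$ is at least $s$. Hence the conditional mean of $G^0$ is $\psi(s)V$. Applying Lemma 1 with $X=s$ and averaging over $(y,j)$, we get

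$$-\langle\nabla F(p),g\rangle+\frac{md}5\langle\mathbb EG^0,u-g\rangle\ge\frac{4d}{25}. \tag{7}$$

Next we compare $G$ with $G^0$. Let $\theta=1/(2000\,nm^2)$. If $\chi_i\ne\chi_i^0$, then $|\langle A,w_i\rangle|\le\|w_i\|\,|e_j(y,w_i/\|w_i\|)|$. Since $\|A\|\ge d$, it follows that

$$|\langle A,w_i\rangle|\le\theta\|A\|\qquad\text{or}\qquad \|w_i\|\,|e_j(y,w_i/\|w_i\|)|\ge\theta d .$$

Given $(y,j,\xi)$, the variable $\langle A,w_i\rangle/\|A\|$ is normal with variance $1$. So the first event has probability at most $\theta$. The vector $w_i$ is independent of $(y,j)$, and $\mathbb E\|w_i\|^2\le2nm^2$. By Lemma 2, Markov's inequality and (2), the second event has probability at most

$$\frac{2nm^2\cdot3200\,n^4K^2}{J\theta^2d^2}\le\frac{n^5m^4}{J\theta^2}\le\theta .$$

Thus $\mathbb P(\chi_i\ne\chi_i^0)\le2\theta$ for $0\le i\le n$. The Cauchy–Schwarz inequality gives

$$\mathbb E\|G-G^0\|\le\frac1n\sum_{i=1}^n\mathbb E\big[(|\chi_0-\chi_0^0|+|\chi_i-\chi_i^0|)\,\|Z_i\|\big]\le2\sqrt{2\theta n}\le\frac{0.07}m .$$

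Since $\|u-g\|\le2$, replacing $G^0$ by $G$ lowers the left side of (7) by at most $0.028\,d$. This proves (5). △

### 2.2 A probe with long secants

The lengths $\tau_j$ are exponentially small. The next probe avoids this at the price of more comparisons. Put

$$\sigma=\frac h{16m\sqrt n},\qquad L=50m+1 .$$

The *long probe* draws $L$ points from the normal distribution $N(p,\sigma^2I)$, orders them by insertion sort using $\chi$, and takes the middle point $y$. It then draws standard normal vectors $Z_1,\dots,Z_{n+m^2}$ and a standard Cauchy number $C$. With $\chi_i=\chi(p+\sigma Z_i,y)$ it computes

$$X=\frac1m\sum_{i=n+1}^{n+m^2}\chi_i\langle Z_i,g\rangle,\qquad G=\mathbf 1_{\{C\ge X\}}\,\frac1n\sum_{i=1}^n\chi_iZ_i .$$

It uses $L+n+m^2\le53nm^2$ points and $O(n+m^2)$ comparisons.

**Proposition 2** *The long probe is admissible. Moreover, under (2) and (3), if $Z$ is a standard normal vector, then $f(p+\sigma Z)$ has a density bounded by $1/(\sigma d)$.*

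**Proof:** Put

$$P(p,\ell)=\mathbb P(f(p+\sigma Z)<\ell),\qquad V(p,\ell)=\mathbb E\big[\mathbf 1_{\{f(p+\sigma Z)<\ell\}}Z\big]=\sigma\nabla_pP(p,\ell).$$

Since $\mathbb EZ=0$, the Cauchy–Schwarz inequality gives $\|V\|^2\le\min\{P,1-P\}$. By (3),

$$P(p+tw,\ \ell+tS(w))\ge P(p,\ell)\qquad(t\ge0,\ w\in\mathbb R^n). \tag{8}$$

Taking $w=u$, we obtain

$$P(p,\ell)-P(p,\ell-td)\le P(p+tu,\ell-td)-P(p,\ell-td)\le t/\sigma .$$

Hence $f(p+\sigma Z)$ has a density $\rho\le1/(\sigma d)$. The map $V$ is jointly continuous, because it is continuous in $p$ and $\|V(p,\ell)-V(p,\ell')\|^2\le|P(p,\ell)-P(p,\ell')|\le|\ell-\ell'|/(\sigma d)$.

Fix a level $\ell$ with $0<P(p,\ell)<1$ at which $P(p,\cdot)$ has derivative $\rho(\ell)$. Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality [5] states that the $t$-neighborhood of a set of standard Gaussian measure $q$ has measure at least $\Phi(\Phi^{-1}(q)+t)$. As $f$ is $K$-Lipschitz,

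$$P(p,\ell+K\sigma t)\ge\Phi\big(\Phi^{-1}(P(p,\ell))+t\big).$$

Therefore $K\sigma\rho(\ell)\ge\Phi'(\Phi^{-1}(P(p,\ell)))>0$, and this lower bound exceeds $1/4$ when $P(p,\ell)\in[1/4,3/4]$. Define

$$a(\ell)=\frac1{\sigma\rho(\ell)},\qquad A(\ell)=-a(\ell)V(p,\ell).$$

Then $a(\ell)\le4K$ when $P(p,\ell)\in[1/4,3/4]$. Differentiating (8) at $t=0$ gives $\langle A(\ell),w\rangle\le S(w)$ for all $w$. Thus $A(\ell)\in W$.

Now let $F(p)=\mathbb Ef(y)$, where $y$ is the middle point. The absolute value of the median of $L$ numbers is at most twice the mean of their absolute values. Hence $|F(p)-f(p)|\le2K\sigma\sqrt n\le Kh/(2m)$. The bound $\mathbb E\|G\|^2\le2$ follows as in Proposition 1, by conditioning on $y$. So (4) holds.

Let $H$ be the distribution function of the median of $L$ uniform variables on $[0,1]$. Then $f(y)$ has distribution function $H(P(p,\ell))$ and density $H'(P(p,\ell))\rho(\ell)$. In particular,

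$$F(p')-F(p)=-\int\big[H(P(p',\ell))-H(P(p,\ell))\big]\,d\ell .$$

The polynomial $H'$ is bounded on $[0,1]$. The vector $V(p,\ell)$ decays at a Gaussian rate in $\ell$, locally uniformly in $p$, and vanishes when $P\in\{0,1\}$. So we may differentiate under the integral. It follows that $F$ is continuously differentiable and

$$\nabla F(p)=-\frac1\sigma\int H'(P(p,\ell))\,V(p,\ell)\,d\ell=\mathbb E\,A(f(y)).$$

Given $f(y)=\ell$, the variable $X$ has mean $m\langle V(p,\ell),g\rangle$ and variance at most $1$. The two factors of $G$ are conditionally independent. So the conditional mean of $G$ is $\kappa V(p,\ell)$, where $\kappa$ is the conditional mean of $\psi(X)$, and Lemma 1 applies.

The variable $P(p,f(y))$ has distribution function $H$, mean $1/2$ and variance $1/(4(L+2))$. By Chebyshev's inequality, it lies outside $[1/4,3/4]$ with probability at most $4/(L+2)\le0.08/m$. We use the first bound of Lemma 1 on this event and the second on its complement. Then the left side of (5) is at least

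$$\frac{4d}{25}-\frac{0.08}m\Big(\frac{4d}{25}+K+\frac d5\Big)\ge\frac{4d}{25}-0.03\,d\ge\frac d8 .$$

△

## 3 Computation of a descent step

From now on $f$ is an arbitrary locally Lipschitz function. Let a point $x$, a radius $h>0$, an integer $m\ge1$ and one of the two probes be given. Put $T=128m^2$, and let $\Pi$ be the projection onto $B(0,1)$.

**Algorithm 1** Computation of a descent step.

*Step 1.* Set $y^0=x$, $g^1=0$ and $t=1$.

*Step 2.* Set $y^t=y^{t-1}+\frac h{2T}g^t$. Draw $p^t$ uniformly from the segment $[y^{t-1},y^t]$.

*Step 3.* Compute $G^t=G(p^t,g^t)$ and set $g^{t+1}=\Pi\big(g^t+\frac1{16m}G^t\big)$.

*Step 4.* If $t<T$, increase $t$ by one and go to Step 2.

*Step 5.* Return $x^+=y^T$ if $\chi(y^T,x)=1$, and $x^+=x$ otherwise.

The algorithm moves along a polygonal path and corrects its direction on the way. No bundle is stored and no quadratic program is solved. A test of sufficient decrease cannot be made by comparisons, so Step 5 asks only for simple decrease. We always have

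$$f(x^+)\le f(x),\qquad\|x^+-x\|\le h/2 . \tag{9}$$

The number of comparisons is $128m^2(n+1)+1$ with the short probe and $O(m^2(n+m^2))$ with the long probe. Although it is never tested, sufficient decrease holds on average.

**Proposition 3** *If $K(x,h)\le m\,d(x,h)/100$, then with either probe*

$$\mathbb E\,[f(x)-f(x^+)]\ge\mathbb E\,[f(x)-f(y^T)]\ge\frac{h\,d(x,h)}{50}.$$

**Proof:** The first inequality follows from Step 5. If $d(x,h)=0$, then $f$ is constant on $B(x,h)$ and the second is trivial. Otherwise $W=W(x,h)$ satisfies (2), and we use the notation of Section 2. Define

$$\tilde f(y)=\min_{z\in B(x,h)}\{f(z)+S(y-z)\}.$$

Since $S$ is subadditive, $\tilde f$ satisfies (3). Lebourg's mean value theorem [7] gives $f(y)-f(z)\le S(y-z)$ for $y,z\in B(x,h)$. Hence $\tilde f=f$ on this ball.

First consider the run of the algorithm on $\tilde f$. The projection is nonexpansive, so

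$$\|g^{t+1}-u\|^2\le\|g^t-u\|^2-\frac1{8m}\langle G^t,u-g^t\rangle+\frac{\|G^t\|^2}{256m^2}.$$

Summing over $t$ and using (4), we obtain

$$\mathbb E\sum_{t=1}^T\langle G^t,u-g^t\rangle\le8m\Big(1+\frac{2T}{256m^2}\Big)=16m .$$

Let $F$ be the function of Definition 2 for $\tilde f$. Given $y^{t-1}$ and $g^t$, the mean of $-\frac h{2T}\langle\nabla F(p^t),g^t\rangle$ equals $F(y^{t-1})-F(y^t)$. Therefore (5) gives

$$\mathbb E\,[F(x)-F(y^T)]\ge\frac h{2T}\Big(\frac{Td}8-\frac{md}5\cdot16m\Big)=\frac{hd}{20}.$$

By (4), this run satisfies $\mathbb E[f(x)-f(y^T)]\ge hd/20-Kh/m$.

Now run the algorithm on $f$ with the same random draws. The two runs agree if all compared points lie in $B(x,h)$. Since $p^t\in B(x,h/2)$, this is always so for the short probe. For the long probe, the identity $\mathbb E\exp(\|Z\|^2/4)=2^{n/2}$ gives

$$\mathbb P(\sigma\|Z\|>h/2)\le\exp(-15nm^2).$$

So the runs differ with probability at most $53nm^2\,T\exp(-15nm^2)\le1/m$.

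We shall only use the weaker bound $2/m$ for this probability. Both runs end in $B(x,h/2)$, so their final values differ by at most $Kh$. For the run on $f$ we conclude from (2) that

$$\mathbb E\,[f(x)-f(y^T)]\ge\frac{hd}{20}-\frac{Kh}m-\frac{2Kh}m\ge\frac{hd}{50}.$$

△

## 4 A secant sign method

Let numbers $h_k>0$ and integers $m_k\ge1$ be fixed in advance.

**Algorithm 2** The secant sign method.

*Step 1.* Choose $x^0\in\mathbb R^n$ and set $k=0$.

*Step 2.* Apply Algorithm 1 with $x=x^k$, $h=h_k$ and $m=m_k$. Set $x^{k+1}=x^+$.

*Step 3.* Increase $k$ by one and go to Step 2.

By (9), all iterates belong to $\mathcal L(x^0)=\{x: f(x)\le f(x^0)\}$. Let $I_k$ be the indicator of the event $K(x^k,h_k)\le m_k\,d(x^k,h_k)/100$.

**Theorem 1** *Assume that $f$ is locally Lipschitz and $\Delta=f(x^0)-\inf f<\infty$. Then*

$$\mathbb E\sum_{k\ge0}h_k\,d(x^k,h_k)\,I_k\le50\Delta . \tag{10}$$

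*Assume further that $0<\delta\le K$, that $K(x,h)\le K$ on $\mathcal L(x^0)$, and that $h_k=h$ and $m_k=\lceil100K/\delta\rceil$ for all $k$. Then the following hold.*

*(a) The expected number of indices $k\ge0$ for which $x^k$ is not $(h,\delta)$-stationary is at most $50\Delta/(h\delta)$.*

*(b) Let $\alpha\in(0,1)$ and $M=\lfloor50\Delta/(\alpha h\delta)\rfloor+1$. A point drawn uniformly from $x^0,\dots,x^{M-1}$ is $(h,\delta)$-stationary with probability at least $1-\alpha$. The number of comparisons needed to compute it is*

$$O\Big(\frac{n\Delta K^2}{\alpha h\delta^3}\Big)\ \text{ with the short probe},\qquad O\Big(\Big(n+\frac{K^2}{\delta^2}\Big)\frac{\Delta K^2}{\alpha h\delta^3}\Big)\ \text{ with the long probe}.$$

*The implied constants are absolute.*

**Proof:** Apply Proposition 3, conditionally on $x^k$, when $I_k=1$, and apply (9) otherwise. This gives

$$\mathbb E\,[f(x^k)-f(x^{k+1})]\ge\frac1{50}\,\mathbb E\,[h_k\,d(x^k,h_k)I_k].$$

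Summation yields (10).

Under the further assumptions, $d(x^k,h)>\delta$ implies $I_k=1$. So (a) follows from (10). By (a), the point drawn in (b) fails to be $(h,\delta)$-stationary with probability at most $50\Delta/(Mh\delta)\le\alpha$. Computing it takes at most $M-1\le50\Delta/(\alpha h\delta)$ calls of Algorithm 1, each with $m\le101K/\delta$. △

A constant $K$ as in Theorem 1 exists whenever $\mathcal L(x^0)$ is bounded. The next theorem needs neither this constant nor a lower bound on $f$.

**Theorem 2** *Assume that $f$ is locally Lipschitz and that*

$$h_k\to0,\qquad\sum_kh_k=\infty,\qquad m_k\to\infty .$$

*Then, for every starting point and either probe, with probability one every accumulation point $x^*$ of the sequence $\{x^k\}$ satisfies $0\in\partial f(x^*)$.*

**Proof:** Let $0\notin\partial f(c)$. The mapping $\partial f$ is upper semicontinuous and has compact convex values. Hence there is $\varepsilon>0$ with $d_0:=d(c,3\varepsilon)>0$. The interiors of countably many such balls $B(c,\varepsilon)$ cover all nonstationary points. So it suffices to show that, with probability one, a given ball of this kind contains $x^k$ for only finitely many $k$.

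Choose $k_0$ such that $h_k\le\varepsilon$ and $m_k\ge100K(c,3\varepsilon)/d_0$ for all $k\ge k_0$. Consider the random set

$$\mathcal K=\{k\ge k_0:\ x^k\in B(c,2\varepsilon)\}.$$

For $k\in\mathcal K$ we have $W(x^k,h_k)\subset W(c,3\varepsilon)$. Therefore $I_k=1$ and $d(x^k,h_k)\ge d_0$.

Let $f_c$ be the minimum of $f$ on $B(c,3\varepsilon)$. By (9), the intervals $[f(x^{k+1}),f(x^k)]$, $k\in\mathcal K$, have disjoint interiors and lie in $[f_c,f(x^0)]$. The event $k\in\mathcal K$ is determined by $x^k$, so Proposition 3 gives

$$\frac{d_0}{50}\,\mathbb E\sum_{k\in\mathcal K}h_k\le\mathbb E\sum_{k\in\mathcal K}\big(f(x^k)-f(x^{k+1})\big)\le\big(f(x^0)-f_c\big)_+ .$$

Thus $\sum_{k\in\mathcal K}h_k<\infty$ with probability one.

Suppose that this sum is finite and that $x^k\in B(c,\varepsilon)$ infinitely often. Then there is $k_1\ge k_0$ such that

$$x^{k_1}\in B(c,\varepsilon),\qquad\sum_{k\in\mathcal K,\ k\ge k_1}h_k<\varepsilon .$$

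Since $\|x^{k+1}-x^k\|\le h_k$, induction shows that every $k\ge k_1$ belongs to $\mathcal K$. This contradicts $\sum_kh_k=\infty$. △

**Remark 1** The choice $h_k=(k+1)^{-1/2}$, $m_k=\lceil(k+1)^{1/2}\rceil$ uses no information about $f$ and satisfies the assumptions of Theorem 2. If $f$ is $K$-Lipschitz and bounded below, then $d(x^k,h_k)\le d(x^k,h_k)I_k+100K/m_k$. So (10) gives, for every $M\ge1$,

$$\frac1M\sum_{k=M}^{2M-1}\mathbb E\,d(x^k,h_k)\le\frac{100(\Delta+K)}{\sqrt M}.$$

With the short probe these iterates cost $O(nM^2)$ comparisons. Thus a single run has both stationary accumulation points and a polynomial rate.

**Remark 2** The iterates do not change if $f$ is replaced by $\varphi\circ f$ with $\varphi$ strictly increasing. Hence Theorems 1 and 2 remain true for $f$ when only $\varphi\circ f$ is observed, even if $\varphi$ is unknown and discontinuous.

## 5 Inexact comparisons and a lower bound

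We call comparisons *$\gamma$-accurate* if the answer is correct whenever $|f(y)-f(z)|>\gamma$. The other answers may depend on the past in any way. Comparing values computed with absolute error at most $\gamma/2$ is an example.

**Theorem 3** *Assume that $f$ is $K$-Lipschitz, $\Delta=f(x^0)-\inf f<\infty$ and $0<\delta\le K$. Let $m=\lceil100K/\delta\rceil$ and $M=\lfloor200\Delta/(h\delta)\rfloor+1$. Run Algorithm 2 with $h_k=h$, $m_k=m$, the long probe and $\gamma$-accurate comparisons, where*

$$\gamma\le\frac{h\delta}{10^8\,n^{3/2}m^7}.$$

*Then a point drawn uniformly from $x^0,\dots,x^{M-1}$ is $(h,\delta)$-stationary with probability at least $2/3$.*

**Proof:** Suppose that $d=d(x^k,h)>\delta$. Consider the exact run on $\tilde f$ from the proof of Proposition 3. Every comparison within a probe involves one of its first $L$ points. So at most $T\cdot L\cdot53nm^2\le3.5\cdot10^5\,nm^5$ pairs of sample points are eligible for comparison in Steps 2–4.

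Given the center of the probe, the two points of a pair are independent. By Proposition 2, their values differ by at most $\gamma$ with probability at most $2\gamma/(\sigma d)$. The probability that this happens for some pair is at most

$$3.5\cdot10^5\,nm^5\cdot\frac{32m\sqrt n\,\gamma}{h\delta}\le\frac1m .$$

Hence, before Step 5, the inexact run on $f$ differs from the exact run on $\tilde f$ with probability at most $2/m$. This is the bound used in the proof of Proposition 3. So the conditional mean of $f(x^k)-f(y^T)$ is at least $h\delta/50$.

At every iteration, Step 5 gives $f(x^{k+1})\le\min\{f(x^k),f(y^T)\}+\gamma$. Therefore

$$\mathbb E\,[f(x^k)-f(x^{k+1})]\ge\frac{h\delta}{50}\,\mathbb P\big(d(x^k,h)>\delta\big)-\gamma .$$

Summing over $k<M$, we find that the probability of failure is at most $50\Delta/(Mh\delta)+50\gamma/(h\delta)\le1/3$. △

A standard counting argument shows that the dependence on $n$ in Theorem 1 cannot be made sublinear.

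**Proposition 4** *Let $\Delta>0$ and $\delta\le K/2$. Suppose that a randomized method makes at most $N$ comparisons and returns an $(h,\delta)$-stationary point with probability at least $1/2$, for every convex $K$-Lipschitz function with $f(x^0)-\inf f\le\Delta$. Then*

$$N\ge n\log_2\frac{\Delta}{2Kh}-1 .$$

**Proof:** Let $f(x)=K\|x-c\|$, where $c$ is uniform in $B(x^0,\Delta/K)$. If $\|x-c\|\ge2h$, then all gradients on $B(x,h)$ have norm $K$ and make an angle of at most $\pi/6$ with $x-c$. Hence $d(x,h)>K/2$. So a correct output lies within $2h$ of $c$.

For fixed random draws, the method has at most $2^N$ possible outputs. Its probability of success is therefore at most $2^N(2Kh/\Delta)^n$. △

## 6 Conclusions

We have shown that the signs of secants suffice to find Clarke stationary points of locally Lipschitz functions. With probability one, the secant sign method satisfies the conclusion of the convergence theorem of [2], without quasisecants, subgradients, function values or bounded level sets. For Lipschitz functions bounded below, its number of comparisons has the same order as the number of function values in [19].

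The results concern oracle complexity. The constants have not been optimized, and we report no numerical experiments. We have shown that linear growth in $n$ is necessary, but not that the whole bound of Theorem 1 is optimal for comparisons. The long probe attains the order of the short probe when $n\ge K^2/\delta^2$. We do not know whether this order can be attained in all dimensions without exponentially short secants.
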